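# SHARP ORDERS BELOW ONE HALF FOR THE LAVRENTIEV REGULARIZATION OF STATE CONSTRAINTS IN NEUMANN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation of a state constraint $y\ge y_c$ to $y+\varepsilon u\ge y_c$ in linear-quadratic distributed control of an elliptic Neumann problem in dimension $N\ge2$. The controls are free or non-negative. On Lipschitz domains with $y_c\in C^{0,\alpha}$, $0<\alpha\le1$, the optimal controls converge in $L^2$ with order $\alpha/\min\{N+\alpha,4\}$, and this order is attained for every $N$ and $\alpha$. An affine bound and a constant desired state already produce the exact orders $1/3$ on the square and $1/4$ on the cube. If the domain and the coefficient are smooth and $y_c\in C^3$, we prove the order $2/5$ in every dimension. An example with an affine bound and a continuous desired state attains it up to a logarithmic factor.

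**Key words.** Optimal control, pointwise state constraints, Lavrentiev regularization, Neumann problem, lower bounds, regularity of Lagrange multipliers.

**AMS subject classifications.** 49K20, 49N10, 49N60, 65K10

**1. Introduction.** In this paper, we determine how fast the regularization of Meyer, Rösch and Tröltzsch [11] can be guaranteed to converge for their elliptic model problem. They replace $y\ge y_c$ by $y\ge y_c-\varepsilon u$, obtain Lagrange multipliers in $L^2$, and prove that the regularized controls $u_\varepsilon$ converge strongly to the optimal control $\bar u$. They give no rate.

The standard estimate in later work is $\|u_\varepsilon-\bar u\|_{L^2}=O(\sqrt\varepsilon)$. We refer to Cherednichenko and Rösch [4] and Cherednichenko, Krumbiegel and Rösch [3] for two-sided control bounds, and to Hinze and Meyer [10], where the regularized controls are assumed to be uniformly bounded. For interior state constraints, estimates without pointwise control bounds were announced in [5].

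The problem of [11] has no upper control bound, and its state constraint extends to a Neumann boundary. We show that the order $1/2$ then fails even for affine $y_c$, and we find the orders that replace it.

| Domain | Bound $y_c$ | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|---|
| Lipschitz | $C^{0,\alpha}$, $0<\alpha\le1$ | $\alpha/(2+\alpha)$ | $\alpha/(3+\alpha)$ | $\alpha/4$ |
| Lipschitz | Lipschitz, or even affine | $1/3$ | $1/4$ | $1/4$ |
| smooth, with smooth coefficient | $C^3$, or even affine | $2/5$ | $2/5$ | $2/5$ |

Each entry is the largest order valid for all problems of the class with desired state in $L^2$.

Some ingredients have precedents. Hintermüller, Schiela and Wollner [8] estimate the constraint violation of the Moreau–Yosida method by combining an $L^1$-bound of the multiplier with Hölder continuity, and section 5 adapts this idea. Comparison with a resolvent of $\bar u$ is a known device, cf. [9]. Section 6 needs $H^1$-regularity of $\bar u$ when the constraint is active on the boundary. For interior contact, such regularity goes back to Frehse [7], whose difference quotient technique we use; see also Casas, Mateos and Vexler [2]. The logarithmic concentration in our last example is in the spirit of Caffarelli and Friedman [1].

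We begin with the simplest instance.

**2. An introductory example.** On $\Omega=(0,1)^2$ with boundary $\Gamma$, consider

$$\begin{cases}\text{minimize}&\frac12\|y-2\|_{L^2(\Omega)}^2+\frac12\|u\|^2_{L^2(\Omega)}\\ \text{subject to}&-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma,\\ &y\ge2-x_1-x_2,\quad u\ge0\ \text{ in }\Omega.\end{cases}$$

The optimal state touches the bound only at the origin. The multiplier is a point mass there, of size

$$m=\Big(\sum_{j\in\mathbb Z^2}\frac1{1+(1+\pi^2|j|^2)^2}\Big)^{-1}\approx1.81 .$$

In section 7.2 we prove

$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{-1/3}\|u_\varepsilon-\bar u\|_{L^2(\Omega)}=(3m^4/4)^{1/6}.\tag{2.1}$$

The following heuristic explains the exponent. Suppose that the regularization lowers the state by $\tau$. The multiplier then has height about $\tau/\varepsilon^2$ on the set $E=\{\bar y-y_c\le\tau\}$. Its mass is of order one, so $\tau|E|\approx\varepsilon^2$. The control contains $\varepsilon$ times the multiplier, a spike of $L^2$-norm about $\sqrt\tau$. At a corner, $|E|\approx\tau^2$, which gives the order $1/3$. At a smooth boundary, $\bar y-y_c$ can grow linearly in the normal direction and quadratically in the tangential one. Then $|E|\approx\tau^{3/2}$, which suggests $2/5$.

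**3. The general class of problems and the main results.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $\kappa>0$, $y_d\in L^2(\Omega)$ and $y_c\in C(\bar\Omega)$. Let $c\in L^\infty(\Omega)$ be non-negative and not zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_p$ for the $L^p$-norm.

The form $a(y,\varphi)=\int_\Omega(\nabla y\cdot\nabla\varphi+cy\varphi)\,dx$ on $H^1(\Omega)$ defines the Neumann operator $A=-\Delta+c$ in $L^2(\Omega)$. Its domain is denoted by $V$. Put $G=A^{-1}$ and

$$f(u)=\tfrac12\|Gu-y_d\|^2+\tfrac\kappa2\|u\|^2,\qquad f'(u)=\Lambda u-Gy_d,\qquad\Lambda=\kappa I+G^2 .$$

For $0<\varepsilon\le1$ we consider

$$(P_\varepsilon)\qquad\text{minimize }f(u)\quad\text{subject to }(G+\varepsilon)u\ge y_c,\ \ u\ge0,$$

$$(Q_\varepsilon)\qquad\text{minimize }f(u)\quad\text{subject to }(G+\varepsilon)u\ge y_c .$$

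The problems with $\varepsilon=0$ are called $(P)$ and $(Q)$. Since $Gc=1$, the control $\|y_c\|_\infty c$ is feasible for all four problems. Hence each has a unique solution, and these solutions are uniformly bounded in $L^2(\Omega)$.

*All results hold for both pairs $(P),(P_\varepsilon)$ and $(Q),(Q_\varepsilon)$.* In either case the solutions are denoted by $\bar u$ and $u_\varepsilon$, and

$$\bar y=G\bar u,\qquad y_\varepsilon=Gu_\varepsilon,\qquad e=u_\varepsilon-\bar u,\qquad g=\bar y-y_c\ge0 .$$

Constants $C$ do not depend on $\varepsilon$.

**THEOREM 3.1.** *Let $y_c\in C^{0,\alpha}(\bar\Omega)$ with $0<\alpha\le1$, and put $\gamma=\alpha/\min\{N+\alpha,4\}$. Then*

$$\|u_\varepsilon-\bar u\|\le C\varepsilon^\gamma,\qquad\|(y_c-y_\varepsilon)_+\|_\infty\le C\varepsilon^{2\gamma}.$$

**THEOREM 3.2.** *Let $\Gamma$ be of class $C^\infty$, $c\in C^\infty(\bar\Omega)$ and $y_c\in C^3(\bar\Omega)$. Then $\bar u\in H^1(\Omega)$ and $\|u_\varepsilon-\bar u\|\le C\varepsilon^{2/5}$.*

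**THEOREM 3.3.** *Let $N\ge2$ and $c=\kappa=1$.*

*(i) Let $\Omega=(0,1)^N$ and $y_d=2$. For every $\alpha\in(0,1]$ there is $y_c\in C^{0,\alpha}(\bar\Omega)$ such that*

$$\|u_\varepsilon-\bar u\|\ge C^{-1}\varepsilon^\gamma\quad\text{for all small }\varepsilon.$$

*For $\alpha=1$ one can take $y_c=1+\theta-x_1-\dots-x_d$, with $d=\min\{N,3\}$ and any sufficiently small $\theta>0$.*

*(ii) For the data of section 2, the limit (2.1) holds.*

*(iii) Let $\Omega\subset\{x_N>0\}$ be a bounded $C^\infty$-domain containing $(-2,2)^{N-1}\times(0,2)$, and let $y_c=1-x_N$. There is $y_d\in C(\bar\Omega)$ such that $\bar u\in C(\bar\Omega)$ and*

$$\|u_\varepsilon-\bar u\|\ge C^{-1}\varepsilon^{2/5}|\log\varepsilon|^{-8}\quad\text{for all small }\varepsilon.$$

The proofs use the operators $P_t=e^{-tA}$ and $R_\varepsilon=(I+\varepsilon A)^{-1}$. They preserve positivity and are contractions in every $L^p(\Omega)$. Moreover,

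$$G=\int_0^\infty P_t\,dt,\qquad R_\varepsilon=\int_0^\infty e^{-t}P_{\varepsilon t}\,dt,\qquad(G+\varepsilon)R_\varepsilon=G,\qquad(G+\varepsilon)^{-1}=AR_\varepsilon .$$

The spectral theorem gives

$$\|AR_\varepsilon\varphi\|\le\varepsilon^{-1}\|\varphi\|,\qquad\|AR_\varepsilon\varphi\|\le C\varepsilon^{-1/2}\|\varphi\|_{H^1},\qquad\|AR_\varepsilon\varphi\|\le\|A\varphi\|\tag{3.1}$$

for $\varphi$ in $L^2$, $H^1$ and $V$, respectively. Since $c\ge0$, the kernel $p_t$ of $P_t$ is dominated by the Neumann heat kernel. Thus, by [6, Theorem 3.2.9],

$$0\le p_t(x,z)\le C\max\{1,t^{-N/2}\}\exp\big(-|x-z|^2/(Ct)\big).\tag{3.2}$$

**4. Regular Lagrange multipliers and a comparison estimate.** Put $z_\varepsilon=(G+\varepsilon)u_\varepsilon-y_c\ge0$. By [11, Theorem 4.1 and section 6], there are non-negative $\mu_\varepsilon,\lambda_\varepsilon\in L^2(\Omega)$ with

$$f'(u_\varepsilon)=(G+\varepsilon)\mu_\varepsilon+\lambda_\varepsilon,\qquad(z_\varepsilon,\mu_\varepsilon)=0,\qquad(u_\varepsilon,\lambda_\varepsilon)=0,\tag{4.1}$$

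where $\lambda_\varepsilon=0$ for $(Q_\varepsilon)$. Testing with $c$ yields

$$\|\mu_\varepsilon\|_1=(G\mu_\varepsilon,c)\le(f'(u_\varepsilon),c)\le C.\tag{4.2}$$

**LEMMA 4.1.** *Let $f'(\bar u)=q+\bar\lambda$ in $L^2(\Omega)$ with $\bar\lambda\ge0$ and $(\bar u,\bar\lambda)=0$, where $\bar\lambda=0$ for $(Q)$. Then every non-negative $\nu\in L^2(\Omega)$ satisfies*

$$\frac\kappa2\|e\|^2+(g+\varepsilon\bar u,\mu_\varepsilon)\le(g+\varepsilon\bar u,\nu)+\frac1{2\kappa}\|(G+\varepsilon)\nu-q\|^2 .$$

*Proof:* We have $z_\varepsilon=g+\varepsilon\bar u+(G+\varepsilon)e$ and

$$(G+\varepsilon)\mu_\varepsilon=q+\Lambda e+\bar\lambda-\lambda_\varepsilon.\tag{4.3}$$

Therefore

$$0\le(z_\varepsilon,\nu-\mu_\varepsilon)=(g+\varepsilon\bar u,\nu-\mu_\varepsilon)+(e,(G+\varepsilon)\nu-q)-(e,\Lambda e)-(e,\bar\lambda-\lambda_\varepsilon).$$

Here $(e,\Lambda e)\ge\kappa\|e\|^2$ and $(e,\bar\lambda-\lambda_\varepsilon)=(u_\varepsilon,\bar\lambda)+(\bar u,\lambda_\varepsilon)\ge0$. Young's inequality completes the proof. ∎

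**5. Convergence on Lipschitz domains.** We first reduce the error to the constraint violation $\delta_\varepsilon=\|(y_c-y_\varepsilon)_+\|_\infty$.

**LEMMA 5.1.** *We have $y_\varepsilon\ge R_\varepsilon y_c$ and $\|e\|^2\le C(\delta_\varepsilon+\varepsilon)$.*

*Proof:* The first claim follows by applying $R_\varepsilon$ to the regularized constraint. In particular, $\delta_\varepsilon\le2\|y_c\|_\infty$.

The control $R_\varepsilon\bar u$ is feasible for the regularized problem. Since $\|R_\varepsilon\bar u\|\le\|\bar u\|$ and $GR_\varepsilon\bar u=\bar y-\varepsilon R_\varepsilon\bar u$, we get $f(u_\varepsilon)\le f(\bar u)+C\varepsilon$. Conversely, $u_\varepsilon+\delta_\varepsilon c$ is feasible for the unregularized problem. Strong convexity gives

$$\tfrac\kappa2\|e+\delta_\varepsilon c\|^2\le f(u_\varepsilon+\delta_\varepsilon c)-f(\bar u)\le C(\delta_\varepsilon+\varepsilon),$$

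and the second claim follows. ∎

*Proof of Theorem 3.1:* By Lemma 5.1, it suffices to estimate $\delta_\varepsilon$. From (3.2) and $0\le1-P_t1=\int_0^tP_sc\,ds\le Ct$, we obtain

$$\|P_ty_c-y_c\|_\infty\le Ct^{\alpha/2}\qquad(t>0).$$

Hence $\delta_\varepsilon\le\|y_c-R_\varepsilon y_c\|_\infty\le C\varepsilon^{\alpha/2}$. This settles the case $N\ge4$.

Let $N\le3$. By (3.2), $\|P_s\varphi\|_\infty\le Cs^{-N/4}\|\varphi\|$ for $s\le1$. Thus $G=\int_0^1P_s\,ds+P_1G$ maps $L^2$ boundedly into $L^\infty$, and $G(y_\varepsilon-y_d)$ is uniformly bounded. Since $u_\varepsilon=0$ where $\lambda_\varepsilon>0$, (4.1) implies

$$-C\le\kappa u_\varepsilon\le(G+\varepsilon)\mu_\varepsilon+C .$$

For $t\le1$, the lower bound gives

$$y_\varepsilon=P_ty_\varepsilon+\int_0^tP_su_\varepsilon\,ds\ge P_ty_c-\varepsilon P_tu_\varepsilon-Ct .$$

We now use the upper bound, the identity $P_tG=\int_t^1P_s\,ds+GP_1$, (3.2) and (4.2). They yield

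$$\delta_\varepsilon\le C\Big(t^{\alpha/2}+\varepsilon+\varepsilon\int_t^1s^{-N/2}ds+\varepsilon^2t^{-N/2}\Big).$$

Take $t=\varepsilon^{4/(N+\alpha)}\le\varepsilon$. The first and last terms equal $\varepsilon^{2\gamma}$, and $2\gamma\le2/3$. For $N=2$, the third term is $O(\varepsilon|\log\varepsilon|)$. For $N=3$, it is at most $2\varepsilon t^{-1/2}\le2\varepsilon^2t^{-3/2}$. ∎

**REMARK 5.2.** Suppose that $y_c\in C^2(\bar\Omega)$ and $\partial_ny_c\le0$ a.e. on $\Gamma$. Then $a(y_c,\varphi)\le C(1,\varphi)$ for non-negative $\varphi\in H^1(\Omega)$. For $\psi\ge0$ we get $(y_c-R_\varepsilon y_c,\psi)=\varepsilon a(y_c,R_\varepsilon\psi)\le C\varepsilon(1,\psi)$, and Lemma 5.1 gives the order $1/2$. For smooth bounds, a lower order can therefore occur only if $y_c$ increases towards the boundary somewhere.

**6. Convergence on smooth domains.** In this section, the assumptions of Theorem 3.2 hold. Thus $V=\{y\in H^2(\Omega):\partial_ny=0\}$, and $u_\varepsilon\to\bar u$ by Theorem 3.1.

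The functions $q_\varepsilon=(G+\varepsilon)\mu_\varepsilon$ and $\lambda_\varepsilon$ are non-negative, and their sum is bounded in $L^2$. Along a sequence $\varepsilon\downarrow0$, they converge weakly to functions $q$ and $\bar\lambda$ satisfying the assumptions of Lemma 4.1. By (4.2), we may also assume that $\mu_\varepsilon$ converges weakly-$*$ to a measure $\bar\mu\ge0$ on $\bar\Omega$.

We have $(q_\varepsilon,u_\varepsilon)=(\mu_\varepsilon,y_c)$, and $(q_\varepsilon,R_\varepsilon Ay)=(\mu_\varepsilon,y)$ for $y\in V$. In the limit, this gives

$$(q,\bar u)=\int y_c\,d\bar\mu,\qquad(q,A\varphi)=\int\varphi\,d\bar\mu\quad\text{for }\varphi\in V\cap C(\bar\Omega),\tag{6.1}$$

$$(q,A(y-\bar y))\ge0\quad\text{for }y\in V\text{ with }y\ge y_c.\tag{6.2}$$

Difference quotients will control only the tangential derivatives of $q$. The normal derivative is recovered from the sign of $\bar\mu$.

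**LEMMA 6.1.** *Let $\omega\ge0$ be a finite measure with compact support in $\mathbb R^N$. If $\omega$ and $\partial_1\omega,\dots,\partial_{N-1}\omega$ belong to $H^{-2}(\mathbb R^N)$, then $\omega\in H^{-1}(\mathbb R^N)$.*

*Proof:* First let $\omega$ have a smooth density. The kernel $B$ of $(1-\Delta)^{-1}$ is positive and radially decreasing. Hence

$$I(s)=\int\frac{s\,|\hat\omega(\eta)|^2}{1+|\eta'|^2+s^2\eta_N^2}\,d\eta=(2\pi)^N\iint B\Big(x'-z',\frac{x_N-z_N}s\Big)\,d\omega(x)\,d\omega(z)$$

is non-decreasing in $s>0$. The inequality $I'(1)\ge0$ is equivalent to

$$\int\frac{|\hat\omega|^2}{1+|\eta|^2}\,d\eta\le2\int\frac{(1+|\eta'|^2)\,|\hat\omega|^2}{(1+|\eta|^2)^2}\,d\eta .$$

The general case follows by mollification. ∎

We use two kinds of charts. Interior charts are balls with Cartesian coordinates $\xi$. In a boundary chart, $\xi_N$ is the distance to $\Gamma$, and $\xi'$ are smooth coordinates of the nearest boundary point. A *cutoff* is a smooth function $0\le\zeta\le1$ compactly supported in a chart. In a boundary chart it may be non-zero on $\Gamma$, and it must extend to a smooth function that is even in $\xi_N$. If $y\in V$, then $\zeta y$ and its small translates in the directions $\xi_j$, $j<N$, belong to $V$.

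**LEMMA 6.2.** *The measure $\bar\mu$ is a finite sum of non-negative measures $\mu_i$, each compactly supported in a chart and of class $H^{-1}(\mathbb R^N)$ there. Moreover, $q,\bar u\in H^1(\Omega)$, $g\in H^3(\Omega)$ and $a(q,g)=0$.*

*Proof: Step 1: the control multiplier.* Put $b=\bar y-y_d$, so that $\kappa\bar u-\bar\lambda=q-Gb$. For $(P)$, complementarity gives $\bar\lambda=(Gb-q)_+$. Inserting $y=\bar y+R_s\psi$ with $\psi\ge0$ in (6.2) shows that $AR_sq\ge0$. Therefore $w_s=(Gb-R_sq)_+$ satisfies

$$a(w_s,w_s)=(b-AR_sq,w_s)\le\|b\|\,\|w_s\| .$$

Letting $s\downarrow0$, we find $\bar\lambda\in H^1(\Omega)$. For both problems, it follows that $q-\kappa\bar u\in H^1(\Omega)$.

*Step 2: tangential derivatives.* Fix a cutoff $\zeta$ and $j<N$. Let $D_h$ be the difference quotient in $\xi_j$, and put

$$v=D_h(\zeta\bar y),\qquad\varphi=\zeta D_{-h}v,\qquad X=\|D_h(\zeta\bar u)\| .$$

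Since $\bar y=g+y_c$ with $g\ge0$ and $y_c\in C^2$, we have $\varphi\ge-2h^{-2}g-M$, with $M$ independent of $h$. Thus $\bar y+\frac12h^2(\varphi+M)$ is admissible in (6.2), and $(q,A\varphi)\ge-M(q,c)$.

In what follows, the remainders for functions are measured in $L^2$, uniformly in $h$. The commutator $[A,\zeta]$ has order one, and $[A,D_h]$ is uniformly bounded from $H^2$ to $L^2$. Hence

$$Av=D_h(\zeta\bar u)+O(1),\qquad\|v\|_{H^2}\le C(1+X),\qquad A\varphi=\zeta D_{-h}Av+O(1+X).$$

Step 1 gives $D_h(\zeta q)=\kappa D_h(\zeta\bar u)+O(1)$. The Jacobian of the chart is smooth, so summation by parts yields

$$-C\le(q,A\varphi)=-(D_h(\zeta q),Av)+O(1+X)\le-\kappa X^2+C(1+X).$$

Consequently $X$ is bounded, and $\partial_j(\zeta q)\in L^2$ for every cutoff $\zeta$ and all $j<N$.

*Step 3: the remaining direction.* For $\psi\in C_c^\infty(\mathbb R^N)$, let $\psi^*(\xi)=\psi(\xi',\xi_N)+\psi(\xi',-\xi_N)$ in a boundary chart, and $\psi^*=\psi$ in an interior chart. Define a measure $\omega\ge\zeta\bar\mu$ on $\mathbb R^N$ by $\int\psi\,d\omega=\int\zeta\psi^*d\bar\mu$. By (6.1),

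$$\int\psi\,d\omega=(q,A(\zeta\psi^*))=\sum_{|\beta|\le2}\int q\,b_\beta\,\partial^\beta\psi^*\,d\xi,$$

with smooth $b_\beta$ supported in $\operatorname{supp}\zeta$. This shows $\omega\in H^{-2}$. Replacing $\psi$ by $\partial_j\psi$, $j<N$, and integrating by parts with Step 2, we also get $\partial_j\omega\in H^{-2}$. Lemma 6.1 gives $\omega\in H^{-1}$.

The squared $H^{-1}$-norm of a non-negative measure is $\iint B(x-z)\,d\omega\,d\omega$, which is monotone in the measure. Hence $\zeta\bar\mu\in H^{-1}$, and a finite covering of $\bar\Omega$ provides the measures $\mu_i$.

It follows that $|\int\varphi\,d\bar\mu|\le C\|\varphi\|_{H^1(\Omega)}$ for $\varphi\in C^1(\bar\Omega)$. Let $\tilde q\in H^1(\Omega)$ satisfy $a(\tilde q,\varphi)=\int\varphi\,d\bar\mu$ for these $\varphi$. Taking $\varphi=G\psi$ with smooth $\psi$ and comparing with (6.1), we see that $\tilde q=q$. Thus $\bar u\in H^1$ by Step 1, and $g\in H^3$ by elliptic regularity. Finally, $a(q,g)=(q,\bar u)-\int y_c\,d\bar\mu=0$. ∎

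*Proof of Theorem 3.2:* For small $r>0$, let $\chi_r$ be the uniform probability density on $[-r,r]^{N-1}\times[0,r^2]$. Define $\nu\ge0$ by

$$(\nu,\varphi)=\sum_i\int(\mu_i*\chi_r)\,\varphi\,d\xi,$$

where each convolution is taken in the corresponding chart. No mass leaves $\bar\Omega$.

The mean and the second moments of $\chi_r$ are $O(r^2)$. Hence $|1-\hat\chi_r(\eta)|\le Cr^{l}(1+|\eta|)^{l}$ for $l=0,1,2$. After localizing and extending $\varphi$, Lemma 6.2 yields

$$|(\nu,\varphi)-a(q,\varphi)|\le Cr^{l}\|\varphi\|_{H^{l+1}(\Omega)},\qquad l=0,1,2,$$

first for smooth $\varphi$ and then by density. We apply this to $\bar u$, to $G\psi$ with $\psi\in L^2$, and to $g$, and obtain

$$|(\bar u,\nu)|\le C,\qquad\|G\nu-q\|\le Cr,\qquad(g,\nu)\le Cr^2 .$$

The autocorrelation of $\chi_r$ is at most $r^{-N-1}$. It is supported in a ball of radius $Cr$ about the origin, on which $B\ge C^{-1}r^{2-N}$. It is therefore bounded by $Cr^{-3}B$. As $\mu_i\ge0$, this gives

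$$\|\nu\|^2\le Cr^{-3}\sum_i\|\mu_i\|_{H^{-1}}^2\le Cr^{-3}.$$

Lemma 4.1 now implies

$$\tfrac\kappa2\|e\|^2+(g,\mu_\varepsilon)\le C(r^2+\varepsilon+\varepsilon^2r^{-3})-\varepsilon(\bar u,\mu_\varepsilon).$$

For $(P)$, we have $(\bar u,\mu_\varepsilon)\ge0$. For $(Q)$, (4.3) and (3.1) give

$$\varepsilon|(\bar u,\mu_\varepsilon)|=\varepsilon\,|a(R_\varepsilon\bar u,q)+(AR_\varepsilon\bar u,\Lambda e)|\le C\varepsilon+C\sqrt\varepsilon\,\|e\| .$$

With $r=\varepsilon^{2/5}$, we conclude in both cases that, for small $\varepsilon$,

$$\|e\|^2+(g,\mu_\varepsilon)\le C_0\,\varepsilon^{4/5}.\tag{6.3}$$

This proves the theorem. ∎

**7. Examples of slow convergence.** We prove Theorem 3.3 by prescribing the optimal solution. From now on, $c=\kappa=1$, and $\Omega$ is the unit cube or a smooth domain. The kernel $p_t$ is then $e^{-t}$ times the Neumann heat kernel and is continuous on $\bar\Omega\times\bar\Omega$. Thus $P_t$, $G$ and $R_\varepsilon$ also act on finite measures on $\bar\Omega$.

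The next lemma turns concentration of $\mu_\varepsilon$ into a lower bound for the error.

**LEMMA 7.1.** *Let $\bar u\in L^2(\Omega)$ have a continuous state $\bar y$ with $y_c\le\bar y\le y_d$. Assume that $f'(\bar u)=G\bar\mu$, where $\bar\mu\ge0$ is a finite measure supported in $\{g=0\}$. Then $\bar u\ge G\bar\mu\ge0$, and $\bar u$ solves both $(P)$ and $(Q)$.*

*Moreover, let $\varphi\in V$ with $0\le\varphi\le1$, let $\tau>0$, and put $E=\{g\le\tau,\ \varphi>0\}$. Then*

$$(R_\varepsilon\bar\mu,\varphi)-\|R_\varepsilon\bar\mu\|\,|E|^{1/2}-\frac{(g,\mu_\varepsilon)}\tau\le3\|e\|\Big(\|A\varphi\|+\frac{|E|^{1/2}}\varepsilon\Big).\tag{7.1}$$

*Proof:* We have $\bar u=G\bar\mu+G(y_d-\bar y)\ge G\bar\mu$. If $Gu\ge y_c$, then

$$(P_tf'(\bar u),u-\bar u)=(P_t\bar\mu,Gu-\bar y)\ge-\int P_tg\,d\bar\mu .$$

The right-hand side tends to zero as $t\downarrow0$. This proves optimality.

Where $\lambda_\varepsilon>0$, we have $u_\varepsilon=0$, and (4.1) gives $\lambda_\varepsilon\le G(y_\varepsilon-y_d)\le G^2e$. Since $\|G\|\le1$, it follows that $\|\Lambda e-\lambda_\varepsilon\|\le3\|e\|$. By (4.3) with $q=G\bar\mu$ and $\bar\lambda=0$,

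$$\mu_\varepsilon=R_\varepsilon\bar\mu+AR_\varepsilon(\Lambda e-\lambda_\varepsilon).$$

We test this identity with $\varphi-1_E$, which is at most $g/\tau$. Then (3.1) yields (7.1). ∎

**7.1. Example 1: the cube.** Let $\Omega=(0,1)^N$, $y_d=2$ and $d=\min\{N,4-\alpha\}$. Then $2\le d<4$ and $\gamma=\alpha/(\alpha+d)$. We choose a probability measure $\sigma$ with support $K\subset\bar\Omega$ such that, for all $x$ and $r>0$,

$$\sigma(B_r(x))\le Cr^{N-d},\qquad|\{z\in\Omega:\operatorname{dist}(z,K)\le r\}|\le Cr^d.\tag{7.2}$$

If $d\in\{2,3\}$, we take Lebesgue measure on the face $x_1=\dots=x_d=0$, which is a point mass if $d=N$. Otherwise, we take the natural measure on the $N$-fold product of a symmetric self-similar Cantor set of dimension $(N-d)/N$.

By (3.2), (7.2) and $\|P_t\sigma\|_1=e^{-t}$,

$$\|P_t\sigma\|_p\le Ce^{-t}\big(1+t^{-\frac d2(1-\frac1p)}\big),\qquad1\le p\le\infty.\tag{7.3}$$

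Hence $G\sigma\in L^2(\Omega)$, $\|R_\varepsilon\sigma\|\le C\varepsilon^{-d/4}$, and

$$k=(A^2+I)^{-1}\sigma=\int_0^\infty\sin t\;P_t\sigma\,dt$$

is continuous. For $m>0$ with $m\|k\|_\infty\le1$, put

$$\bar\mu=m\sigma,\qquad\bar u=1+\Lambda^{-1}G\bar\mu,\qquad\bar y=G\bar u=1+mk.\tag{7.4}$$

Then $f'(\bar u)=\Lambda(\bar u-1)=G\bar\mu$ and $\bar y\le y_d$. Also $\bar u=G\bar\mu+G(1-mk)\le G\bar\mu+2$.

For $m\le1/2$, we now construct $y_c\in C^{0,\alpha}(\bar\Omega)$ with

$$\tfrac12\operatorname{dist}(\cdot,K)^\alpha\le g\le2\operatorname{dist}(\cdot,K)^\alpha.\tag{7.5}$$

*The case $\alpha<1$.* Even reflection shows that $\|\nabla P_t\sigma\|_\infty\le Ct^{-1/2}\|P_{t/2}\sigma\|_\infty$. Since $1-d/2\ge\alpha/2-1$, we get

$$|k(x)-k(z)|\le C\int_0^1t^{\alpha/2-1}\min\{1,|x-z|t^{-1/2}\}\,dt+C|x-z|\le C|x-z|^\alpha .$$

So we can take $y_c=\bar y-\operatorname{dist}(\cdot,K)^\alpha$.

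*The case $\alpha=1$.* Here $d\in\{2,3\}$ and

$$k(x)=\sum_{j\in\mathbb Z^d}\frac{\prod_{i\le d}\cos(\pi j_ix_i)}{1+(1+\pi^2|j|^2)^2}.$$

For integers $l\neq0$, comparison with integrals gives $\sum_{j\in\mathbb Z^{d-1}}(l^2+|j|^2)^{-2}\le b_d\,l^{-2}$, where $b_2=1+\pi/2$ and $b_3=1+2\pi$. We also have $1-\prod a_i\le\sum(1-a_i)$ for $|a_i|\le1$, and $\sum_{l\ne0}l^{-2}(1-\cos\pi lt)\le\pi^2t$ for $t\in[0,1]$. Together, these give

$$0\le k(0)-k(x)\le b_d\,\pi^{-2}(x_1+\dots+x_d).\tag{7.6}$$

As $b_d<\pi^2$, the affine bound $y_c=1+\theta-x_1-\dots-x_d$ with $\theta=mk(0)$ satisfies (7.5).

*Proof of Theorem 3.3 (i):* By Lemma 7.1, $\bar u$ is optimal. In this proof, constants are also independent of $m$. Define $\rho$ by $\rho^{\alpha+d}=m\varepsilon^2$. Since $\alpha+d\le4$, we have $\rho^2\le\sqrt m\,\varepsilon$.

For $\nu=P_{\rho^2}\bar\mu$, the estimates (3.2), (7.3) and (7.5) give

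$$(g,\nu)\le Cm\rho^\alpha,\qquad\|(G+\varepsilon)\nu-G\bar\mu\|^2\le Cm^2(\rho^4+\varepsilon^2)\rho^{-d}\le Cm\rho^\alpha,$$

$$\varepsilon(\bar u,\nu)\le2m\varepsilon+Cm^2\varepsilon\Big(1+\int_{\rho^2}^1t^{-d/2}dt\Big).$$

If $d>2$, the term containing the integral is at most $Cm^2\varepsilon\rho^{2-d}\le Cm\rho^\alpha$. If $d=2$, it is $O(\varepsilon|\log\varepsilon|)$. For fixed $m$, we have $\varepsilon|\log\varepsilon|=o(\rho^\alpha)$. Thus Lemma 4.1 and $\bar u\ge0$ yield

$$(g,\mu_\varepsilon)\le C_1m\rho^\alpha\qquad\text{for }\varepsilon\le\varepsilon_0(m).$$

We apply (7.1) with $\varphi=1$ and $\tau=4C_1\rho^\alpha$. By (7.2) and (7.5), $|E|\le C\rho^d$, and so

$$\|R_\varepsilon\bar\mu\|\,|E|^{1/2}\le C_2m(\rho^2/\varepsilon)^{d/4}\le C_2m^{1+d/8}.$$

Fix any $m$ so small that also $C_2m^{d/8}\le1/4$. Since $(R_\varepsilon\bar\mu,1)=m/(1+\varepsilon)$, we obtain for small $\varepsilon$

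$$m/4\le3\|e\|\,(1+C\rho^{d/2}/\varepsilon)=3\|e\|\,(1+C\sqrt m\,\rho^{-\alpha/2}).$$

As $\rho^{\alpha/2}=(\sqrt m\,\varepsilon)^\gamma$, the assertion follows. ∎

**7.2. Example 2: the square.** We return to section 2 and identify the leading part of the error.

*Proof of Theorem 3.3 (ii):* Use (7.4) with $N=d=2$ and $m=1/k(0)<2$. Write $s=x_1+x_2$, so that $y_c=2-s$ and $g=s-m(k(0)-k)$. By (7.6), $g\ge\frac25s$. The series for $k$ converges in $C^1$ and $\nabla k(0)=0$, so $g=s+o(s)$ at the origin. By Lemma 7.1, $\bar u$ is optimal and $\bar u\ge G\bar\mu$. The function $G\bar\mu$ has a positive lower bound, as the reflection formula for $p_t$ shows.

Put

$$\tau=(6m\varepsilon^2)^{1/3},\qquad\nu=\varepsilon^{-2}(\tau-s)_+,\qquad u^*=\bar u+\varepsilon\nu-\tau .$$

Then $\|\nu\|_1=m$ and $\|\varepsilon\nu\|^2=m\tau/2$. For small $\varepsilon$, we have $\bar u\ge\tau$ and hence $u^*\ge0$. We show that $u^*$ and $\nu$ nearly satisfy (4.1).

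On the support of $\nu$, the eigenfunction $\cos(\pi j_1x_1)\cos(\pi j_2x_2)$ differs from $1$ by at most $C\min\{1,\tau^2|j|^2\}$. Parseval's identity gives

$$\|G\nu-G\bar\mu\|^2\le C\sum_{j\ne0}|j|^{-4}\min\{1,\tau^4|j|^4\}\le C\tau^2.$$

Consequently,

$$\|f'(u^*)-(G+\varepsilon)\nu\|=\|G\bar\mu-G\nu+\varepsilon G^2\nu-2\tau\|\le C\tau.\tag{7.7}$$

Next, consider

$$z^*=(G+\varepsilon)u^*-y_c=\big[g-\tau+(\tau-s)_+\big]+\varepsilon(\bar u-\tau+G\nu).$$

The bracket is $o(\tau)$ uniformly on $\{s\le\tau\}$, and it is bounded below by $-o(\tau)$ on $\Omega$. The second summand is non-negative. By (3.2), $\bar u$ and $G\nu$ are bounded in $L^8$, while $\varepsilon\|\nu\|_{8/7}\le C\varepsilon\tau^{-1/4}=o(\tau)$. Thus $(z^*,\nu)=o(\tau)$, and $(z^*,\mu_\varepsilon)\ge-o(\tau)$ by (4.2). It follows that

$$(z_\varepsilon-z^*,\mu_\varepsilon-\nu)=-(z_\varepsilon,\nu)-(z^*,\mu_\varepsilon)+(z^*,\nu)\le o(\tau).$$

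By (4.1), (7.7) and $(u^*,\lambda_\varepsilon)\ge0$, the left-hand side equals

$$\big(u_\varepsilon-u^*,f'(u_\varepsilon)-\lambda_\varepsilon-(G+\varepsilon)\nu\big)\ge\|u_\varepsilon-u^*\|^2-C\tau\|u_\varepsilon-u^*\| .$$

Therefore $\|e-\varepsilon\nu\|=o(\sqrt\tau)$. Since $m\tau/2=(3m^4/4)^{1/3}\varepsilon^{2/3}$, we arrive at (2.1). ∎

**7.3. Example 3: a smooth domain.** By Lemma 6.2, the multiplier now has finite $H^{-1}$-energy, which excludes point masses. We use instead a sequence of masses on very short segments.

Let $0<\rho\le1/4$, and let $\sigma_\rho$ be the arcsine probability measure on $S=[-\rho,\rho]\times\{0\}\subset\mathbb R^2$. This is the equilibrium measure of $S$. The function

$$\ell(x)=\int\log|x-z|\,d\sigma_\rho(z)-\log(\rho/2)$$

is continuous, non-negative and zero on $S$, see [12, Chapter I]. Define

$$U(x)=\int|x-z|^2\log|x-z|\,d\sigma_\rho(z),\qquad W_\rho=U-U(0)-\big(\log\tfrac\rho2+\tfrac32\big)|x|^2+x_2^2 .$$

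The Hessian of $|x|^2\log|x|$ is $(2\log|x|+1)I+2xx^\top/|x|^2$. Hence $W_\rho$ is of class $C^2$, and

$$\Delta W_\rho=4\ell,\qquad\Delta^2W_\rho=8\pi\sigma_\rho,\qquad\partial_2^2W_\rho\ge0,\qquad\partial_1^2W_\rho(x_1,0)=2\ell(x_1,0).$$

The function $W_\rho$ is even in both variables, and $\ell\ge\log2$ for $|x|\ge2\rho$. Therefore

$$W_\rho=0\ \text{ on }S,\qquad W_\rho(x)\ge W_\rho(x_1,0)\ge\tfrac12(|x_1|-2\rho)_+^2.\tag{7.8}$$

Its derivatives up to order two on $|x|\le1$, and up to order four on $\frac12\le|x|\le1$, are bounded by $C|\log\rho|$.

*Proof of Theorem 3.3 (iii):* Let $\zeta$ be smooth, radial and compactly supported in the unit disc, with $\zeta=1$ for $|x|\le\frac12$. Let $\chi\in C_c^\infty((-1,1)^{N-2})$ equal $1$ on $[-\frac12,\frac12]^{N-2}$. Both functions take values in $[0,1]$. We write $x''=(x_2,\dots,x_{N-1})$ and omit $\chi$ if $N=2$.

For $i\ge2$, put $r_i=2^{-i}$, $\rho_i=e^{-1/r_i}$ and

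$$w_i(x)=\beta r_i^6\,\chi(x'')\,(\zeta W_{\rho_i})\Big(\frac{x_1-4r_i}{r_i},\frac{x_N}{r_i}\Big),$$

where $\beta>0$ is fixed below. These functions are non-negative, even in $x_N$ and have disjoint supports. Their sum $w$ converges in $C^2$. In $\mathbb R^N$,

$$(1-\Delta)^2w_i=2\mu_i+F_i,\qquad F_i\text{ continuous},\qquad\|F_i\|_\infty\le C\beta r_i .$$

Here $\mu_i$ is the product of $4\pi\beta r_i^4\chi(x'')\,dx''$ and the arcsine measure on $\{|x_1-4r_i|\le r_i\rho_i,\ x_N=0\}$.

Let $F=\sum F_i$, and fix $\beta$ such that $|F|\le1$. On $\bar\Omega$, define

$$\bar y=1+w,\qquad\bar u=A\bar y,\qquad\bar\mu=\sum_i\mu_i,\qquad y_d=\bar y+1+F .$$

Then $\bar u$ and $y_d$ are continuous, and $y_c\le\bar y\le y_d$. By (7.8), $g=x_N+w$ vanishes on the support of $\bar\mu$. For smooth $\varphi\in V$, even reflection gives

$$(\bar u,A\varphi)=(1+F,\varphi)+\int\varphi\,d\bar\mu.$$

This means $f'(\bar u)=G\bar\mu$, so Lemma 7.1 applies. By Theorem 3.2, $G\bar\mu\in H^1(\Omega)$. Hence $\|R_\varepsilon\bar\mu\|=\|AR_\varepsilon G\bar\mu\|\le C\varepsilon^{-1/2}$ by (3.1).

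For small $\varepsilon$, put $L=|\log\varepsilon|$ and choose $i$ with $L\le1/r_i<2L$. Then $\rho_i\le\varepsilon$. With $C_0$ from (6.3), we take

$$\varphi(x)=\chi(2x'')\,\zeta\Big(\frac{2(x_1-4r_i)}{r_i},\frac{2x_N}{r_i}\Big),\qquad m=\int\varphi\,d\bar\mu,\qquad\tau=\frac{4C_0\varepsilon^{4/5}}m .$$

We have $m\ge C^{-1}L^{-4}$ and $\|A\varphi\|_\infty\le CL^2$. Since $\varphi-R_\varepsilon\varphi=\varepsilon R_\varepsilon A\varphi$, it follows that $(R_\varepsilon\bar\mu,\varphi)\ge m-C\varepsilon L^2$.

Where $\varphi>0$, (7.8) yields

$$g\ge x_N+\tfrac\beta2r_i^4\,(|x_1-4r_i|-2r_i\rho_i)_+^2 .$$

Therefore $|E|\le C\tau(\varepsilon+\tau^{1/2}L^2)\le C\varepsilon^{6/5}L^8$. Inserting these estimates and (6.3) in (7.1), we find

$$\tfrac34m-C\varepsilon L^2-C\varepsilon^{1/10}L^4\le C\|e\|\,\varepsilon^{-2/5}L^4 .$$

For small $\varepsilon$, the left-hand side is at least $C^{-1}L^{-4}$. Thus $\|e\|\ge C^{-1}\varepsilon^{2/5}L^{-8}$. ∎

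**REMARK 7.2.** Since $\delta_\varepsilon\le\varepsilon\|u_\varepsilon\|_\infty$, Lemma 5.1 shows that $\|u_\varepsilon\|_\infty\ge C^{-1}\varepsilon^{-1/5}|\log\varepsilon|^{-16}$ for small $\varepsilon$ in this example. Boundedness of $\bar u$, which is stronger than the lower bound assumed in [11, Theorem 6.2], therefore implies neither uniform boundedness of $u_\varepsilon$ nor the order $1/2$. The exponent $2/5$ is sharp, but we do not determine the optimal logarithmic factor.

## REFERENCES

[1] L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 6:151–184, 1979.

[2] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20:803–822, 2014.

[3] S. Cherednichenko, K. Krumbiegel, and A. Rösch. Error estimates for the Lavrentiev regularization of elliptic optimal control problems. *Inverse Problems*, 24:055003, 2008.

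[4] S. Cherednichenko and A. Rösch. Error estimates for the regularization of optimal control problems with pointwise control and state constraints. *Z. Anal. Anwend.*, 27:195–212, 2008.

[5] S. Cherednichenko and A. Rösch. On regularization error estimates of elliptic optimal control problems with pure pointwise state constraints. Workshop abstract, RICAM, 2008.

[6] E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[7] J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, 36:140–149, 1971.

[8] M. Hintermüller, A. Schiela, and W. Wollner. The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM J. Optim.*, 24:108–126, 2014.

[9] M. Hintermüller, F. Tröltzsch, and I. Yousept. Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems. *Numer. Math.*, 108:571–603, 2008.

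[10] M. Hinze and C. Meyer. Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. *Comput. Optim. Appl.*, 46:487–510, 2010.

[11] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006. Statement numbers refer to Preprint 2003/14, Institut für Mathematik, TU Berlin.

[12] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
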